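# Least-Favorable Noise Covariances for Nonlinear Minimax MSE Estimation: A Second-Order Analysis in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a norm-bounded parameter vector is estimated linearly, the minimax mean-squared error (MSE) depends on the noise only through the trace of $\mathbf C$, the covariance of the weighted least-squares estimate. We ask how the rest of the spectrum matters once nonlinear estimators are allowed. For real Gaussian noise and a signal-to-noise ratio (SNR) bounded away from zero and infinity, we show that nonlinearity lowers the minimax MSE by an amount of order $\mathrm{Tr}(\mathbf C^3)/\mathrm{Tr}(\mathbf C^2)$, in every dimension and for every known $\mathbf C$. The exact constant is found as $\mathrm{Tr}(\mathbf C^2)/\|\mathbf C\|^2\to\infty$. It follows that in high dimension white noise is least favorable to second order under a trace constraint, although the minimax MSE is not Schur-concave in the spectrum. We also find the high-dimensional second-order term when the estimator knows nothing about $\mathbf C$ except a bound on its trace. This term vanishes for SNR at most one. It agrees with that of the least-favorable known covariance only when the SNR is the golden ratio.**

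***Index Terms*—Bounded normal mean, covariance uncertainty, minimax estimation, nonlinear estimation.**

## I. INTRODUCTION

A STANDARD way to estimate a deterministic vector of bounded norm is to minimize the worst-case mean-squared error (MSE). Among linear estimators, the solution is a multiple of the weighted least-squares (WLS) estimate [2]. Eldar [1] extended this result to convex sets of noise covariances with a common diagonalizing matrix. There, a covariance is least favorable when it maximizes the total variance of the WLS estimate, and the estimator matched to that covariance is minimax over the whole set.

Two features of this solution stand out. First, it does not matter how the WLS variance is spread over the eigenvectors: all covariances with the same total are equally difficult. Second, not knowing the covariance costs nothing beyond facing the worst known covariance. It is natural to ask what becomes of these features when the estimator may be nonlinear.

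Much is known about the size of the nonlinear gain in Gaussian noise. The linear minimax MSE over an ellipsoid with axes along the eigenvectors of the noise is at most $1.25$ times the unrestricted one [4], and the ratio tends to one in the regime of Pinsker's theorem [3]. Refinements for ellipsoids in white noise are studied in [5], and near-optimality for more general models in [6]. For white noise and a small ball, the minimax estimator is the Bayes rule for the uniform prior on the boundary [7]–[9], and this rule was compared with linear shrinkage in [10]. The second-order theory of Levit [11] and Bickel [12] treats a fixed dimension and a growing signal-to-noise ratio (SNR). To our knowledge, these results do not identify the function of the spectrum that governs the gain at a fixed SNR, which is what is needed to rank covariances of equal trace.

We show that this function is $\mathrm{Tr}(\mathbf C^3)/\mathrm{Tr}(\mathbf C^2)$, where $\mathbf C$ is the covariance of the WLS estimate. For real Gaussian noise and SNR in a compact subinterval of $(0,\infty)$, it determines the gain within constant factors for every $\mathbf C$. We obtain the sharp constant when no eigenvalue dominates $\mathrm{Tr}(\mathbf C^2)$.

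For a given trace, this function is smallest for white noise, but flattening a spectrum can increase it. As a result, in the uncertainty models of [1], the least-favorable noise need not spread its power evenly. In one example, the gain under the flattest admissible spectrum exceeds the gain under the least-favorable one by a factor that grows polynomially with the dimension.

We then suppose that only an upper bound on $\mathrm{Tr}(\mathbf C)$ is known, so that the eigenvectors are unknown as well. We determine the asymptotic gain and give an explicit estimator that approaches it. At every SNR but one, this gain is strictly smaller than under the least-favorable known covariance. All of these effects are of second order: for white noise in dimension $m$, the relative gain is of order $1/m$.

Section II formulates the problem and states the two theorems, which are proved in Sections III and IV. Section V applies them to specific uncertainty sets.

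## II. NONLINEAR MINIMAX MSE

Boldface lowercase and uppercase letters denote real vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $u_+=\max(u,0)$. For $\mathbf C\succ0$ with eigenvalues $c_1,\dots,c_m$, we set $t_k=\mathrm{Tr}(\mathbf C^k)$ and $\lambda=\|\mathbf C\|$.

Let $\mathbf y=\mathbf H\mathbf x+\mathbf n$, where $\mathbf H$ has full column rank $m$, $\|\mathbf x\|\le U$, and $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf C_n)$ with $\mathbf C_n\succ0$. When $\mathbf C_n$ is known, the WLS estimate $\mathbf z$ is a sufficient statistic. It satisfies

$$\mathbf z=\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf C),\tag{1}$$

with $\mathbf C=(\mathbf H^T\mathbf C_n^{-1}\mathbf H)^{-1}$. In the structured model of [1], $\mathbf z$ does not depend on the uncertain parameters, the eigenvectors of $\mathbf C$ are fixed, and its eigenvalues range over a convex set. We therefore work with (1) throughout.

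For a set $\mathcal U$ of covariances, define

$$R(\mathcal U)=\inf_{\hat{\mathbf x}}\ \sup_{\|\mathbf x\|\le U,\ \mathbf C\in\mathcal U}E\|\hat{\mathbf x}(\mathbf z)-\mathbf x\|^2,$$

where the infimum is over all measurable estimators. Let

$$\gamma=\sup_{\mathbf C\in\mathcal U}\mathrm{Tr}(\mathbf C),\qquad \tau=\frac{U^2}{\gamma},\qquad \alpha=\frac{\tau}{1+\tau},\qquad \beta=1-\alpha .$$

We call $\tau$ the SNR. The linear minimax estimator of [1], [2] is $\alpha\mathbf z$, and its worst-case MSE is $\alpha\gamma$. We study the *nonlinear gain*

$$\Delta(\mathcal U)=\alpha\gamma-R(\mathcal U).$$

For a single known covariance we write $R(\mathbf C)$ and $\Delta(\mathbf C)$; in that case $\gamma=t_1$.

*Theorem 1:* Let $J\subset(0,\infty)$ be a compact interval, and consider the model (1) with known $\mathbf C\succ0$ and $\tau\in J$.

1) There is a constant $K$, depending only on $J$, such that for all $m$ and $\mathbf C$,

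$$\frac1K\,\frac{\mathrm{Tr}(\mathbf C^3)}{\mathrm{Tr}(\mathbf C^2)}\le\Delta(\mathbf C)\le K\,\frac{\mathrm{Tr}(\mathbf C^3)}{\mathrm{Tr}(\mathbf C^2)}.$$

2) As $\mathrm{Tr}(\mathbf C^2)/\|\mathbf C\|^2\to\infty$, uniformly in $m$, $\mathbf C$ and $\tau\in J$,

$$R(\mathbf C)=\alpha\,\mathrm{Tr}(\mathbf C)-\big(\kappa(\tau)+o(1)\big)\frac{\mathrm{Tr}(\mathbf C^3)}{\mathrm{Tr}(\mathbf C^2)},$$

where

$$\kappa(\tau)=\frac{2\alpha^4}{1+\alpha}=\frac{2\tau^4}{(1+\tau)^3(1+2\tau)}.$$

The second theorem concerns the largest uncertainty set with a given value of $\gamma$, namely

$$\mathcal U_\gamma=\{\mathbf C\succ0\mid \mathrm{Tr}(\mathbf C)\le\gamma\}.$$

*Theorem 2:* Consider the model (1) with $U^2=\tau\gamma$, where $\tau>0$ is fixed. As $m\to\infty$,

$$R(\mathcal U_\gamma)=\alpha\gamma-\big(\kappa_0(\tau)+o(1)\big)\frac\gamma m,\qquad \kappa_0(\tau)=\frac{2(\tau-1)_+}{(1+\tau)^2}.$$

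Furthermore, let $\tau>1$ and $0<\epsilon<1$, and let $\rho$ clip its argument to the interval $[-\gamma m^{-1/4},\gamma m^{-1/4}]$. Then the estimator

$$\hat{\mathbf x}=\left(\alpha-(1-\epsilon)(2\alpha-1)\,\frac{\rho(\|\mathbf z\|^2-U^2-\gamma)}{U^2+\gamma}\right)\mathbf z\tag{2}$$

has worst-case MSE at most $\alpha\gamma-((1-\epsilon)\kappa_0(\tau)-o(1))\gamma/m$ over $\|\mathbf x\|\le U$ and $\mathbf C\in\mathcal U_\gamma$.

The two results have a common interpretation. The estimator $\alpha\mathbf z$ is the Bayes rule for the prior $\mathcal N(\mathbf 0,\tau\mathbf C)$, which meets the norm bound only on average. Enforcing the bound removes part of the fluctuation of $\|\mathbf z\|^2$, and a nonlinear estimator can exploit this. If the covariance is unknown, its variance in the direction of $\mathbf x$ can be chosen to counteract the effect. For $\tau\le1$, this cancels the entire second-order gain.

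Note that (2) uses only the two numbers $U$ and $\gamma$ that the linear estimator needs. For $\tau>1$ and large $m$, it therefore lowers the worst-case MSE on every uncertainty set considered in [1], provided that the noise is real Gaussian.

## III. PROOF OF THEOREM 1

We first express the gain as a minimization over priors. We then construct a prior that attains the constant $\kappa$, and show that no prior does better. Finally, we treat covariances with a dominant eigenvalue.

We may assume that $\mathbf C$ is diagonal with $c_1=\lambda$. Multiplying $\mathbf C$ and $U^2$ by a common factor multiplies both $\Delta$ and $t_3/t_2$ by that factor. We therefore normalize so that

$$t_2=1,\qquad\text{and hence}\qquad \lambda^3\le t_3\le\lambda\le1 .$$

By compactness, it suffices to consider a sequence of problems along which $\tau$ and $\lambda$ converge, and to prove two statements:

- If $\lambda\to0$, then $\Delta/t_3\to\kappa$.
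- If $\lim\lambda>0$, then $0<\liminf\Delta\le\limsup\Delta<\infty$.

We suppress the index of the sequence. In a limit, functions of $\tau$ and $\lambda$ stand for their limiting values. The letter $K$ denotes constants that do not change along the sequence.

### A. Basic Identities

Give $\mathbf x$ a prior on the ball, and let

$$D=U^2-\|\mathbf x\|^2,\qquad \mathbf d=E\{\mathbf x\mid\mathbf z\}-\alpha\mathbf z .$$

Since $\beta U^2=\alpha\gamma$, the MSE of $\alpha\mathbf z$ at $\mathbf x$ is $\alpha\gamma-\beta^2D$. By orthogonality, the Bayes risk is

$$\alpha\gamma-\beta^2ED-E\|\mathbf d\|^2 .\tag{3}$$

For a Gaussian mean in a compact set, the minimax MSE equals the supremum of the Bayes risks over all priors on that set [13, Th. 4.12]. Hence

$$\Delta(\mathbf C)=\inf_{\text{priors}}\big\{\beta^2ED+E\|\mathbf d\|^2\big\}.\tag{4}$$

We will use the statistics

$$T=\|\mathbf z\|^2-U^2-\gamma,\qquad Q=\mathbf z^T\mathbf C\mathbf z-1/\beta,\qquad S=\|\mathbf C\mathbf z\|^2,$$

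and the constant

$$v=2+4\tau=\frac4\beta-2=\frac{2(1+\alpha)}\beta,\qquad\text{so that}\qquad \kappa=\frac{4\alpha^4}{\beta v}.$$

Let $\psi(\mathbf z)$ and $\mathbf h(\mathbf z)$ be smooth scalar and vector functions with polynomially bounded derivatives. Stein's identity [14] gives $x_jE\{\psi\mid\mathbf x\}=E\{z_j\psi-c_j\partial_j\psi\mid\mathbf x\}$. Applying it once to each $h_j$, and twice to $\psi$, we obtain for every prior

$$E\{\mathbf h^T\mathbf d\}=E\Big\{\beta\,\mathbf z^T\mathbf h-\sum_jc_j\partial_jh_j\Big\},\tag{5}$$

$$-E\{D\psi\}=E\Big\{T\psi-2\mathbf z^T\mathbf C\nabla\psi+\sum_jc_j^2\partial_j^2\psi\Big\}.\tag{6}$$

### B. A Nearly Least-Favorable Prior

Suppose that $\lambda\to0$. We show that $\limsup\Delta/t_3\le\kappa$.

Let $P_0$ and $E_0$ refer to the Gaussian prior $\mathbf x\sim\mathcal N(\mathbf 0,\tau\mathbf C)$. Under $P_0$ we have $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf C/\beta)$, and $\mathbf x$ given $\mathbf z$ is $\mathcal N(\alpha\mathbf z,\alpha\mathbf C)$. Our prior is $P_0$ conditioned on $D=0$. That is, its density on the sphere $\|\mathbf x\|=U$ is proportional to the Gaussian density.

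Let $f_0$ be the density of $\|\mathbf x\|^2-U^2$ at zero under $P_0$, and let $f(\mathbf z)$ be the corresponding conditional density given $\mathbf z$. By Bayes' rule, the law of $\mathbf z$ under our prior has density $L=f(\mathbf z)/f_0$ with respect to its law under $P_0$. The identity $E\{\mathbf x\mid\mathbf z\}=\mathbf z+\mathbf C\nabla\log p(\mathbf z)$, where $p$ is the marginal density [15], then gives

$$\mathbf d=\mathbf C\nabla\log f(\mathbf z).\tag{7}$$

We evaluate $f$ by Fourier inversion. The conditional characteristic function of $\|\mathbf x\|^2-U^2$ under $P_0$ is

$$\phi_{\mathbf z}(s)=e^{-isU^2}\prod_j(1-2is\alpha c_j)^{-1/2}\exp\frac{is\alpha^2z_j^2}{1-2is\alpha c_j}.$$

We may assume that $\lambda^2\le1/100$. Concavity of the logarithm shows that for every index set $I$ with $\sum_{j\in I}c_j^2\ge1/3$,

$$\prod_{j\in I}(1+uc_j^2)\ge(1+u/100)^{33},\qquad u\ge0 .\tag{8}$$

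In particular, $|\phi_{\mathbf z}(s)|\le(1+\alpha^2s^2/25)^{-8}$ for all $\mathbf z$. It follows that

$$f(\mathbf z)=\frac1{2\pi}\int\phi_{\mathbf z}(s)\,ds,\qquad \partial_jf(\mathbf z)=\frac{2\alpha^2z_j}{2\pi}\int\frac{is\,\phi_{\mathbf z}(s)}{1-2is\alpha c_j}\,ds .\tag{9}$$

The third derivative of $\log\phi_{\mathbf z}$ is bounded by $K(t_3+S)\le K\lambda(1+|Q|)$. Computing the first two derivatives at zero,

$$\log\phi_{\mathbf z}(s)=is\alpha^2T-\tfrac12s^2\alpha^2(v+4\alpha Q)+O\big(\lambda(1+|Q|)|s|^3\big).\tag{10}$$

The same argument without conditioning gives $f_0\to(4\pi\tau^2)^{-1/2}$. Thus $L\le K$ everywhere.

Fix $M$, and let $A$ be the event $\{|T|\le M,\ |Q|\le\sqrt\lambda\}$. Denote by $\varphi$ the density of $\mathcal N(0,\alpha^2v)$. By (9), (10) and dominated convergence, uniformly on $A$ and in $j$,

$$f(\mathbf z)=\varphi(\alpha^2T)+o(1),\qquad \partial_jf(\mathbf z)=2\alpha^2z_j\big(\varphi'(\alpha^2T)+o(1)\big).$$

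Since $\varphi(\alpha^2T)$ is bounded away from zero on $A$, (7) yields on $A$

$$d_j=-2\alpha^2c_jz_j\Big(\frac Tv+o(1)\Big),\qquad L=\ell(T)+o(1),$$

where

$$\ell(t)=\frac{\sqrt2}{\beta\sqrt v}\,e^{-\alpha^2t^2/(2v)}$$

is the ratio of the $\mathcal N(0,v)$ density to the $\mathcal N(0,2/\beta^2)$ density. With $\Psi(t)=4\alpha^4t^2\ell(t)/v^2$, we conclude that

$$E\{\|\mathbf d\|^21_A\}\le E_0\{S\,(\Psi(T)+o(1))\}.$$

Both $\Psi$ and $\Psi'$ are bounded. Gaussian integration by parts gives

$$E_0\{z_j^2\Psi(T)\}=\frac{c_j}\beta E_0\{\Psi(T)+2z_j^2\Psi'(T)\}=\frac{c_j}\beta\big(E_0\Psi(T)+O(\lambda)\big).$$

Under $P_0$, $T$ converges in law to $\mathcal N(0,2/\beta^2)$, so that $E_0\Psi(T)\to4\alpha^4/v$. Multiplying by $c_j^2$ and summing,

$$E\{\|\mathbf d\|^21_A\}\le(\kappa+o(1))\,t_3 .\tag{11}$$

It remains to treat the complement of $A$. Under $P_0$, $T$ and $Q$ have mean zero and variances $2/\beta^2$ and $2t_4/\beta^2\le2\lambda^2/\beta^2$. Since $L\le K$, the probability of $A^c$ under our prior is at most $K(M^{-2}+\lambda)$. In the Appendix we prove that

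$$E\|\mathbf d\|^4\le Kt_3^2 .\tag{12}$$

By the Cauchy–Schwarz inequality, $A^c$ contributes at most $Kt_3(M^{-2}+\lambda)^{1/2}$ to $E\|\mathbf d\|^2$, with $K$ independent of $M$. Combining this with (4) and (11), and letting $M\to\infty$, gives $\limsup\Delta/t_3\le\kappa$.

### C. The Matching Bound

We still assume that $\lambda\to0$. Choose priors that attain the infimum in (4) within $\lambda t_3$. By Section III-B,

$$ED\le Kt_3,\qquad E\|\mathbf d\|^2\le Kt_3 .\tag{13}$$

It suffices to show that (13) forces $\liminf E\|\mathbf d\|^2/t_3\ge\kappa$.

Taking $\mathbf h=\mathbf C^2\mathbf z$ in (5) gives $\beta ES-t_3\le\lambda(ES)^{1/2}(Kt_3)^{1/2}$, so that $ES\le Kt_3$.

Now let $\Phi(T,Q)$ and $\psi(T,Q)$ be smooth and bounded, with bounded first and second derivatives, which we denote by subscripts. We use $\nabla T=2\mathbf z$ and $\nabla Q=2\mathbf C\mathbf z$, together with $\mathbf z^T\mathbf C^k\mathbf z\le\lambda S$ for $k\ge3$. The choices $\mathbf h=\Phi\,\mathbf C^2\mathbf z$ and $\mathbf h=\Phi\,\mathbf C\mathbf z$ in (5) give, respectively,

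$$E\{S\Phi\}=\frac{t_3}\beta\,E\Phi+O(\lambda t_3),\tag{14}$$

$$E\{\Phi\,\mathbf d^T\mathbf C\mathbf z\}=\beta E\{Q\Phi\}-2E\{S\Phi_T\}+O(\lambda t_3).\tag{15}$$

Similarly, (6) becomes

$$E\{T\psi-(v+4Q)\psi_T\}=E\{(4S-2t_3)\psi_Q-4S\psi_{TT}-D\psi\}+O(\lambda t_3).\tag{16}$$

The constants in the $O$ terms depend on the bounds on $\Phi$, $\psi$ and their derivatives.

We first find the limiting law of $(T,Q)$. The left side of (15) is $O(t_3)$. The choice $\Phi=\tanh Q$ therefore gives $E\{Q\tanh Q\}\to0$, and hence $E|Q|\to0$.

Next we follow the Stein–Tikhomirov method [16] and take $\psi=e^{isT}$ in (16). The characteristic function $\chi$ of $T$ then satisfies $\chi'(s)+vs\chi(s)\to0$, uniformly on bounded sets. Integrating, $\chi(s)\to e^{-vs^2/2}$. Thus

$$(T,Q)\to(G,0)\ \text{ in law},\qquad G\sim\mathcal N(0,v).\tag{17}$$

The main step is to choose the test functions so that the term $E\{Q\Phi\}$ in (15) can be evaluated by (16). Fix $\epsilon>0$. Let $g$ and $\omega$ be smooth and compactly supported, with $|g|\le1$, $g(0)=\omega(0)=1$, and $|q\,\omega(q)|\le\epsilon$ for all $q$. Set

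$$\psi=g(T)\,Q\,\omega(Q),\qquad \Phi=\big[Tg(T)-(v+4Q)g'(T)\big]\omega(Q).$$

The left side of (16) is then exactly $E\{Q\Phi\}$. At $Q=0$ we have $\psi_Q=g$ and $\psi_{TT}=0$. From (13), (14), (16) and (17),

$$\limsup\big|E\{Q\Phi\}/t_3-v\,Eg(G)\big|\le K\epsilon,$$

where $K$ is the constant in (13). Write $\tilde g(t)=tg(t)-vg'(t)=\Phi(t,0)$. Substituting into (15), and using (14) and (17) again,

$$\limsup\Big|\frac{E\{\Phi\,\mathbf d^T\mathbf C\mathbf z\}}{t_3}-\beta v\,Eg(G)+\frac2\beta E\tilde g'(G)\Big|\le K\epsilon .$$

On the other hand, $(E\{\Phi\,\mathbf d^T\mathbf C\mathbf z\})^2\le E\|\mathbf d\|^2\,E\{S\Phi^2\}$, and $E\{S\Phi^2\}/t_3\to E\tilde g(G)^2/\beta$. Letting $\epsilon\to0$,

$$\liminf\frac{E\|\mathbf d\|^2}{t_3}\ge\frac{\beta\big(\beta v\,Eg(G)-2E\tilde g'(G)/\beta\big)^2}{E\tilde g(G)^2}.$$

Finally, replace $g(t)$ by $g(t/M)$ and let $M\to\infty$. The right side tends to $\beta(\beta v-2/\beta)^2/v$. Since $\beta v-2/\beta=-2\alpha^2/\beta$, this equals $\kappa$. Together with Section III-B, we have shown that $\Delta/t_3\to\kappa$.

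### D. A Dominant Eigenvalue

Suppose now that $\lim\lambda>0$. We will use the fact that a Gaussian squared norm, after centering, has fourth moment at most $15$ times its squared variance. Indeed, a coordinate with mean $\mu$ and variance $c$ contributes $2c^2+4c\mu^2$ to the second cumulant. Its contribution to the fourth is $48c^4+192c^3\mu^2\le12(2c^2+4c\mu^2)^2$.

We begin with the upper bound. Under $P_0$, $D$ has mean zero and variance $2\tau^2$. By Hölder's inequality and the fourth-moment bound, $E_0D_+=\frac12E_0|D|\ge1/K$. Consider the prior with density $D_+^2/E_0D_+^2$ relative to $P_0$, which is supported on the ball. It satisfies $ED=E_0D_+^3/E_0D_+^2\le K$. Integration by parts under $\mathcal N(\alpha\mathbf z,\alpha\mathbf C)$ gives $\mathbf d=-4\alpha E\{\mathbf C\mathbf x/D\mid\mathbf z\}$. By Jensen's inequality,

$$E\|\mathbf d\|^2\le16\,E_0\|\mathbf C\mathbf x\|^2/E_0D_+^2\le K .$$

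Thus $\Delta\le K$.

For the lower bound, suppose that along a subsequence there are priors with $ED\to0$ and $E\|\mathbf d\|^2\to0$. Taking $\mathbf h=\mathbf C\mathbf z$ in (5) shows that $E\{\mathbf z^T\mathbf C\mathbf z\}\le K$. Hence $Ez_1^2\le K$, and

$$T+D=2\mathbf x^T\mathbf w+\|\mathbf w\|^2-t_1$$

has second moment $2+4E\{\mathbf x^T\mathbf C\mathbf x\}\le K$. Since $ED\to0$, the variables $T$ are uniformly integrable.

Let $g$ be smooth and compactly supported, and put $\psi(t)=\beta tg(t)-\lambda g'(t)$. Let $F$ be smooth and bounded with bounded derivatives. Applying (5) to $\mathbf h=(F(T)g(z_1),0,\dots,0)^T$,

$$E\{F(T)\psi(z_1)\}-2\lambda E\{F'(T)z_1g(z_1)\}\to0 .\tag{18}$$

With $F=1$, (18) shows that every weak limit of $z_1$ satisfies Stein's characterization of the normal law. Thus $z_1$ converges in law to $\zeta\sim\mathcal N(0,\lambda/\beta)$. With $F(t)=M\tanh(t/M)$ and $M\to\infty$, uniform integrability gives

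$$E\{T\psi(z_1)\}-2\lambda E\{z_1g(z_1)\}\to0 .$$

Substituting this into (6) and passing to the limit,

$$E\{2\lambda\zeta g(\zeta)-2\lambda\zeta\psi'(\zeta)+\lambda^2\psi''(\zeta)\}=0 .$$

By dominated convergence, this identity extends to $g(t)=t$. For that choice, its left side equals $2\lambda^2\alpha^2/\beta>0$. This contradiction shows that $\liminf\Delta>0$, and completes the proof of Theorem 1. ∎

## IV. PROOF OF THEOREM 2

We now normalize so that $\gamma=m$. Let

$$a=2\alpha-1,\qquad r_0=U^2+m=m/\beta,\qquad T=\|\mathbf z\|^2-r_0,$$

so that $\kappa_0=2\beta a_+$. Define

$$D=U^2-\|\mathbf x\|^2,\qquad D'=m-t_1,\qquad N=\|\mathbf w\|^2-t_1 .$$

Since $2\mathbf z^T\mathbf x=\|\mathbf z\|^2+\|\mathbf x\|^2-\|\mathbf w\|^2$ and $ar_0=U^2-m$,

$$2\mathbf z^T(\alpha\mathbf z-\mathbf x)=aT+N+D-D' .\tag{19}$$

### A. Upper Bound on the Gain

Fix $\nu>0$. Let $\mathbf x$ be uniform on the sphere of radius $U$, and let

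$$\mathbf C=\sigma^2\Big(\mathbf I+(\nu-1)\frac{\mathbf x\mathbf x^T}{U^2}\Big),\qquad \sigma^2=\frac m{m-1+\nu}.$$

This is a prior on the pair $(\mathbf x,\mathbf C)$ with $D=D'=0$. Its Bayes risk is again given by (3), and is a lower bound on $R(\mathcal U_\gamma)$. Hence $\Delta(\mathcal U_\gamma)\le E\|\mathbf d\|^2$.

The joint law of $(\mathbf x,\mathbf z)$ is orthogonally invariant. Therefore $\mathbf d$ is a multiple of $\mathbf z$, with a coefficient that depends only on $T$. By (19),

$$\|\mathbf d\|^2=\frac{(aT+E\{N\mid T\})^2}{4\|\mathbf z\|^2}.\tag{20}$$

Decomposing $\mathbf w$ along $\mathbf x$ and its orthogonal complement,

$$N=\sigma^2\big(Y-(m-1)+\nu(\xi^2-1)\big),\qquad T=N+2\sigma\sqrt{\nu\tau m}\;\xi,$$

where $Y\sim\chi^2_{m-1}$ and $\xi\sim\mathcal N(0,1)$ are independent. Standardized chi-square densities converge locally uniformly to the normal density. The density $p_m$ of $(N,T)/\sqrt m$ therefore converges pointwise, and by Scheffé's lemma in $L^1$, to the centered Gaussian density $p$ with covariance

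$$\begin{bmatrix}2&2\\2&s\end{bmatrix},\qquad s=2+4\tau\nu .$$

Let $\eta=E\{N-2T/s\mid T\}/\sqrt m$. The corresponding conditional mean under $p$ is zero. Consequently,

$$E|\eta|\le\iint|n-2t/s|\,|p_m(n,t)-p(n,t)|\,dn\,dt\to0,$$

by the Cauchy–Schwarz inequality and the boundedness of the second moments. We can now write (20) as

$$\|\mathbf d\|^2=\frac m{4\|\mathbf z\|^2}\Big(\big(a+\tfrac2s\big)\frac T{\sqrt m}+\eta\Big)^2 .$$

The first factor tends to $\beta/4$ in probability. It is bounded in $L^4$ for large $m$, because $\|\mathbf z\|^2\ge\sigma^2Y$. The second factor is bounded in $L^2$. The product is thus uniformly integrable, and

$$E\|\mathbf d\|^2\to\frac{\beta(as+2)^2}{4s}.\tag{21}$$

As $\nu$ varies, $s$ takes every value in $(2,\infty)$. For $a\ne0$ we choose $s=2/|a|$, and for $a=0$ we let $s\to\infty$. In each case (21) gives $\limsup\Delta(\mathcal U_\gamma)\le2\beta a_+$. Since $\Delta\ge0$, this proves the theorem for $\tau\le1$.

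### B. Performance of the Estimator

Let $\tau>1$, so that $a>0$ and $\alpha>\beta$. The estimator (2) is $(\alpha-\theta\rho(T))\mathbf z$, where $\theta=(1-\epsilon)a/r_0$ and $\rho$ clips at $\pm b$ with $b=m^{3/4}$. Fix $\mathbf x$ and $\mathbf C$, and let $\Gamma=\alpha m-E\|\hat{\mathbf x}-\mathbf x\|^2$. By (19),

$$\Gamma=\beta^2D+\alpha^2D'+\theta E\{\rho(T)(aT+N+D-D')\}-\theta^2E\{\rho(T)^2(r_0+T)\}.$$

Put $\bar D=D+D'$. Since $\rho(T)^2(r_0+T)\le(r_0+b)\,T\rho(T)$,

$$\Gamma\ge(\beta^2-\theta b)\bar D+\theta\big(a-\theta(r_0+b)\big)E\{T\rho(T)\}+\theta E\{N\rho(T)\}.\tag{22}$$

In the last term we replace $T$ by its centered version $T_0=T+\bar D=N+2\mathbf x^T\mathbf w$. To bound the error, note that

$$\rho(T_0)-\rho(T)=\int_0^{\bar D}1\{|T_0-u|\le b\}\,du .$$

Work in the eigenbasis of $\mathbf C$, with $c_1=\lambda$. Given $z_2,\dots,z_m$, the event $|T_0-u|\le b$ confines $z_1$ to a set of length at most $2\sqrt{2b}$. Its probability is therefore at most $\sqrt{2b/\lambda}$. Using $EN^2=2t_2\le2\lambda m$ and $\lambda\le m$,

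$$\big|E\{N(\rho(T_0)-\rho(T))\}\big|\le\bar D\sqrt{2\lambda m}\,(2b/\lambda)^{1/4}\le2\bar D\,m^{15/16}.$$

Since $\theta=O(1/m)$, it follows from (22) that for all large $m$, uniformly in $\mathbf x$ and $\mathbf C$,

$$\Gamma\ge\frac{\beta^2}2\bar D+\frac{\epsilon a\theta}2E\{T\rho(T)\}+\theta E\{N\rho(T_0)\}.\tag{23}$$

All three terms in (23) are nonnegative. For the last one, average over $\pm\mathbf w$. Because $\rho$ is odd and nondecreasing, $\rho(N+2\mathbf x^T\mathbf w)+\rho(N-2\mathbf x^T\mathbf w)$ is zero or has the sign of $N$.

It suffices to consider sequences $(\mathbf x,\mathbf C)$, with $m\to\infty$, along which $\Gamma$ is bounded. By (23), $\bar D=O(1)$ and

$$E\min(T^2,b^2)\le E\{T\rho(T)\}=O(m).$$

Let $V=ET_0^2$. The fourth-moment bound of Section III-D and the Paley–Zygmund inequality show that $T_0^2\ge V/2$ with probability at least $1/60$. Since $b^2/m\to\infty$, this forces $V=O(m)$. As $EN^2\le V$,

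$$\big|E\{N(T_0-\rho(T_0))\}\big|\le E\{|N|T_0^2\}/b=O(m^{3/4}).$$

Finally, $E\{NT_0\}=2t_2\ge2t_1^2/m=2m-O(1)$. Substituting into (23),

$$\Gamma\ge2\theta m-o(1)=(1-\epsilon)\kappa_0-o(1).$$

This proves the claim about (2). Letting $\epsilon\to0$ completes the proof of Theorem 2. ∎

## V. EXAMPLES OF UNCERTAINTY SETS

We now rank the covariances in several sets, with $\tau$ fixed and $m\to\infty$. For fixed $U$, $R(\mathbf C)$ is nondecreasing in the semidefinite order, since an estimator can add independent noise to its data. In each set it is therefore enough to consider members of trace $\gamma$. For linear estimators, all of these are equally unfavorable.

### A. Trace Uncertainty

*Corollary 1:* For fixed $\tau$, as $m\to\infty$,

$$\sup_{\mathbf C\in\mathcal U_\gamma}R(\mathbf C)=\alpha\gamma-(\kappa(\tau)+o(1))\frac\gamma m .$$

A sequence of covariances of trace $\gamma$ attains this value within $o(\gamma/m)$ if and only if

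$$\frac1m\sum_{i=1}^m\Big|\frac{mc_i}\gamma-1\Big|^3\to0 .\tag{24}$$

*Proof:* Let $\gamma=t_1=m$. By the Cauchy–Schwarz inequality, $t_3/t_2\ge t_2/m\ge1$. If $\Delta(\mathbf C)$ is bounded along a sequence, then part 1 of Theorem 1 gives $\lambda^3\le t_3\le Kt_2$. Since $t_2\ge m$, we have $\lambda^2/t_2\to0$. Part 2 then gives $\Delta=(\kappa+o(1))t_3/t_2\ge\kappa-o(1)$, and $\Delta\to\kappa$ for $\mathbf C=\mathbf I$.

The same argument shows that $\Delta\to\kappa$ exactly when $t_3/t_2\to1$. By the inequalities above, this is equivalent to $t_3/m\to1$. The latter implies (24), because $|c-1|^3\le c^3-3c+2$ for $c\ge0$. The converse follows from Minkowski's inequality. ∎

Combining Corollary 1 with Theorem 2 gives the cost of not knowing the covariance:

$$\frac m\gamma\Big(R(\mathcal U_\gamma)-\sup_{\mathbf C\in\mathcal U_\gamma}R(\mathbf C)\Big)\to\frac{2}{(1+\tau)^3(1+2\tau)}\times\begin{cases}\tau^4,&\tau\le1\\(\tau^2-\tau-1)^2,&\tau\ge1.\end{cases}$$

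The limit is positive unless $\tau=(1+\sqrt5)/2$. At any other SNR, and for large $m$, no single covariance is as difficult as the whole set.

The exception can be seen from Section IV-A. For $\tau>1$, the minimizing ratio between the noise variance along $\mathbf x$ and across it is $\nu=1/(\tau(\tau-1))$. This noise is white precisely at the golden ratio.

We have not shown that white noise is exactly least favorable for finite $m$. Nor have we determined the gain when the eigenvectors are known and the eigenvalues are not. For any set with $(\gamma/m)\mathbf I\in\mathcal U\subseteq\mathcal U_\gamma$, our results place $m\Delta(\mathcal U)/\gamma$ between $\kappa_0-o(1)$ and $\kappa+o(1)$.

### B. Trace and Lower Bound Uncertainty

Consider the following instance of the model in [1, Sec. IV-A], in which $\mathbf C$ is diagonal and one component is known to be strong:

$$c_1\ge\sqrt m,\qquad c_i\ge1\ \ (i\ge2),\qquad \sum_ic_i\le2m .$$

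The flattest member of full trace has $c_1=\sqrt m$, and divides the spare power equally among the other components. For this spectrum, $t_3$ is of order $m^{3/2}$ and $t_2$ is of order $m$. By Theorem 1, its gain is of order $m^{1/2}$.

Suppose instead that the spare power is divided among only $\lceil m^{3/4}\rceil$ of the other components. Then $t_3$ is still of order $m^{3/2}$, while $t_2$ is of order $m^{5/4}$. The gain drops to order $m^{1/4}$. This is the smallest possible order, since $t_2^2\le t_1t_3$ implies

$$t_3/t_2\ge\sqrt{t_3/t_1}\ge m^{1/4}/\sqrt2 .$$

The flat spectrum is an average of permutations of the concentrated one, and yet has a smaller minimax MSE. Thus, for every fixed SNR and all large $m$, $R(\mathbf C)$ is neither Schur-concave nor quasiconcave.

### C. Trace and Band Uncertainty

The same reversal occurs with a bounded condition number. Let $m=3k$, and consider the following instance of the model in [1, Sec. IV-B]:

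$$c_i=8\ \ (i\le k),\qquad 1\le c_i\le3\ \ (i>k),\qquad \sum_ic_i\le12k .$$

At full trace, the $2k$ free eigenvalues have mean $2$. If they all equal $2$, then $t_3/t_2=22/3$. If half equal $1$ and half equal $3$, then $t_3/t_2=270/37$.

These are the extreme values. To see this, let $\mu\ge7$ and consider $c^3-\mu c^2$ on $[1,3]$. Subtracting its chord leaves $(c-1)(c-3)(c+4-\mu)\ge0$, and subtracting its tangent at $2$ leaves $(c-2)^2(c+4-\mu)\le0$. Summing these inequalities over the free eigenvalues, with $\mu=270/37$ and $\mu=22/3$ respectively,

$$270/37\le t_3/t_2\le22/3 .$$

By part 2 of Theorem 1, the most uneven allocation is least favorable up to $o(1)$. Up to the same error, the even allocation is the most favorable one of full trace. Their minimax MSEs differ by $4\kappa(\tau)/111+o(1)$.

## APPENDIX

Here we prove (12) for the prior of Section III-B. Let $q_k=\mathbf x^T\mathbf C^k\mathbf x$.

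The posterior density of $\mathbf x$ on the sphere is proportional to the $\mathcal N(\alpha\mathbf z,\alpha\mathbf C)$ density, which we denote by $p_{\mathbf z}$. Let $\mathbf u(\mathbf x)$ be a smooth vector field on $\mathbb R^m\setminus\{\mathbf 0\}$ with $\mathbf x^T\mathbf u=0$. By the divergence theorem, $\mathrm{div}(p_{\mathbf z}\mathbf u)$ integrates to zero over every spherical shell centered at the origin, and hence over every such sphere. Therefore

$$E\{\mathbf u^T\mathbf C^{-1}(\mathbf x-\alpha\mathbf z)\mid\mathbf z\}=\alpha E\{\mathrm{div}\,\mathbf u\mid\mathbf z\}.\tag{25}$$

For a fixed vector $\mathbf e$, choose $\mathbf u=\mathbf C\mathbf e-(\mathbf e^T\mathbf C\mathbf x)\,\mathbf C\mathbf x/q_1$. Then

$$\mathrm{div}\,\mathbf u=-\frac{\mathbf e^T\mathbf C^2\mathbf x}{q_1}-(\mathbf e^T\mathbf C\mathbf x)\Big(\frac{t_1}{q_1}-\frac{2q_2}{q_1^2}\Big).$$

On the sphere, $\mathbf x^T(\mathbf x-\alpha\mathbf z)=\alpha t_1-\alpha\mathbf x^T\mathbf w$. The terms containing $t_1$ cancel in (25), and since $\mathbf e$ is arbitrary,

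$$\mathbf d=\alpha E\Big\{\Big(\frac{2q_2}{q_1^2}-\frac{\mathbf x^T\mathbf w}{q_1}\Big)\mathbf C\mathbf x-\frac{\mathbf C^2\mathbf x}{q_1}\ \Big|\ \mathbf z\Big\}.$$

Because $q_2\le\lambda q_1$, the vector inside the expectation has norm at most $\sqrt{q_2}\,(|\mathbf x^T\mathbf w|+3\lambda)/q_1$. Given $\mathbf x$, the variable $\mathbf x^T\mathbf w$ is $\mathcal N(0,q_1)$. The Jensen and Cauchy–Schwarz inequalities now give

$$E\|\mathbf d\|^4\le KE\{q_2^2(q_1^{-2}+q_1^{-4})\}\le K\,(Eq_2^4)^{1/2}\,(1+Eq_1^{-8})^{1/2}.\tag{26}$$

To bound these moments, split the indices into two sets $I_1$ and $I_2$, each with $\sum c_j^2\ge1/3$. This is possible since $\lambda^2\le1/100$. By (8) and Fourier inversion, the $P_0$-density $f_2$ of $\sum_{j\in I_2}x_j^2$ is bounded by $K$. Under our prior, the law of $(x_j)_{j\in I_1}$ has density

$$f_2\Big(U^2-\sum_{j\in I_1}x_j^2\Big)\Big/f_0\le K$$

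relative to its law under $P_0$. The same holds with $I_1$ and $I_2$ interchanged. Treating the two halves of $q_2$ separately and using Minkowski's inequality,

$$Eq_2^4\le KE_0q_2^4\le Kt_3^4 .$$

Next, let $q=\sum_{j\in I_1}c_jx_j^2\le q_1$. By (8),

$$E_0e^{-sq}=\prod_{j\in I_1}(1+2s\tau c_j^2)^{-1/2}\le(1+\tau s/50)^{-16},$$

so that

$$Eq_1^{-8}\le KE_0q^{-8}=\frac K{7!}\int_0^\infty s^7E_0e^{-sq}\,ds\le K .$$

Substituting the last two moment bounds into (26) proves (12).
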